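# Market Selection with Single-Peaked Demands: Complexity and an Approximation Scheme for Time-Invariant Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A supplier with setup costs must decide jointly which markets to serve and when to produce. This market selection problem is strongly $\mathcal{NP}$-hard, and the best known approximation ratio for production cost plus lost revenue is 1.582. We study the case in which each market's demand first rises and then falls, with peaks at arbitrary times. For time-invariant costs we give a polynomial-time approximation scheme. With $M$ markets and $T$ periods, it takes $M\,T^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ operations, and its profit is at least the revenue of any selection minus $1+\varepsilon$ times the cost of that selection. Under the Gap Exponential Time Hypothesis, the exponent is optimal up to the logarithmic factor. Unless $\mathcal P=\mathcal{NP}$, no approximation scheme exists if markets may have two peaks or if holding costs may vary arbitrarily. Deciding whether a positive profit is possible remains strongly $\mathcal{NP}$-complete with one peak and time-invariant costs.

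## 1 Introduction

When production involves economies of scale, the value of a market depends on which other markets are served. Levi et al. (2005) and Van den Heuvel et al. (2012) model this by adding market selection to the lot-sizing problem of Wagner and Whitin (1958). Each market offers a revenue in return for having its whole demand stream satisfied, and the supplier chooses a set of markets together with a production plan.

Van den Heuvel et al. (2012) prove that this market selection problem (MSP) is strongly $\mathcal{NP}$-hard even with time-invariant costs, and that it is $\mathcal{NP}$-hard to obtain any fixed fraction of the optimal profit. They also solve several special cases exactly. In two of these the markets are localized in time: orders covering at most two consecutive periods, which extend the model of Geunes et al. (2006), and markets whose demand intervals are disjoint. For minimizing production cost plus lost revenue, Levi et al. (2005) and Geunes et al. (2011) give a 1.582-approximation. Van den Heuvel et al. (2023) develop an exact decomposition algorithm.

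In the hard instances of Van den Heuvel et al. (2012), a market's demand switches on and off many times. Demand often has a simpler shape. A contract runs from one date to another, a selling season builds up and fades, and a product passes through its life cycle. Such demand is *single-peaked*, although different markets may overlap arbitrarily and have very different durations. This paper asks how much of the difficulty of the MSP remains when every market has a single peak. We are not aware of earlier work on this question, or of a ratio below 1.582 for this class.

We prove the following for single-peaked demands.

1. With time-invariant costs, the problem remains strongly $\mathcal{NP}$-hard and its profit remains inapproximable (Theorem 1).
2. With time-invariant costs, the loss in profit can nevertheless be limited to $\varepsilon$ times the production cost of an optimal selection, in $M\,T^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ operations (Theorem 4). In particular, the ratio 1.582 improves to $1+\varepsilon$.
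3. Under the Gap Exponential Time Hypothesis (Gap-ETH), an exponent of order $1/\varepsilon$ is necessary (Theorem 2).
4. Allowing a second peak, or arbitrary holding costs, rules out an approximation scheme unless $\mathcal P=\mathcal{NP}$ (Theorem 3).

The scheme is a dynamic program that carries a rounded picture of the whole production plan as seen from the current period. Rounded monotone profiles are a known tool. They give quasi-polynomial schemes for unsplittable flow on a line (Bansal et al., 2006) and for the highway pricing problem (Elbassioni et al., 2007), and they underlie the sliding-window histograms of Datar et al. (2002). Grandoni and Rothvoß (2016) obtain a polynomial-time scheme for the highway problem by a random dissection. A customer in that problem is a single interval, whereas a single-peaked market is a weighted family of nested intervals and depends on all time scales at once. Direct rounding therefore takes on the order of $\log^2T$ bits per picture. Our main technical step shows that, after adding a few setups, $O(\log T)$ bits suffice for fixed $\varepsilon$.

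Section 2 defines the problem and Section 3 proves the hardness results. Section 4 develops the approximation scheme, and Section 5 extends it to fluctuating costs and to pricing decisions. Section 6 concludes.

## 2 Formal problem description

An instance has markets $\mathcal M=\{1,\dots,M\}$, periods $1,\dots,T$ with $T\ge2$, and the following nonnegative rational data:

- $R_m$: revenue of market $m$,
- $d^m_t$: demand of market $m$ in period $t$,
- $K_t,\ p_t,\ h_t$: setup, unit production and unit holding cost in period $t$.

Costs are *time-invariant* if $K_t=K$, $p_t=p$ and $h_t=h$ for all $t$. Market $m$ is *single-peaked* if there is a period $q_m$ such that
$$d^m_1\le\dots\le d^m_{q_m}\ge\dots\ge d^m_T .$$

For a selection $S\subseteq\mathcal M$, let $R(S)$ be its revenue and $C(S)$ the minimum cost of satisfying its aggregate demand without backlogging. Its profit, and its cost including lost revenue, are
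$$\Pi(S)=R(S)-C(S),\qquad \Gamma(S)=R(\mathcal M\setminus S)+C(S)=R(\mathcal M)-\Pi(S).$$
We denote the optimal values by $\Pi^*$ and $\Gamma^*$, and call minimizing $\Gamma$ the *cost version* of the MSP.

By the zero-inventory property, we may identify a production plan with its set $Y$ of setup periods, each demand being supplied by the latest available setup. A *subplan* is the interval of periods supplied by one setup. The *age* of period $t$ is
$$a_t=t-\max\{s\in Y:s\le t\},$$
and we write $a(I)=\sum_{t\in I}a_t$. If all holding costs equal 1, market $m$ incurs holding cost $\sum_td^m_ta_t$.

We call $0,\dots,T$ *points*, and write $(s,t]=\{s+1,\dots,t\}$ for the periods between points $s$ and $t$. Logarithms have base 2.

## 3 $\mathcal{NP}$-completeness and limits of approximation

All of our hardness results come from one construction, which has three steps:

1. We build a block of periods with exactly two optimal production patterns.
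2. We show that a constant demand running through the whole block costs the same under both patterns, while a demand that ends inside the block can be made to prefer either one.
3. We use such demands to encode the edges of a graph.

Let $\mathrm{mc}(G)$ be the size of a maximum cut of a graph $G$. We use the following known fact. There are constants $\Delta$ and $\theta>0$ such that, for $n$-vertex graphs of maximum degree at most $\Delta$, estimating $\mathrm{mc}(G)$ within $\theta n$ is $\mathcal{NP}$-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998; Alimonti and Kann, 2000).

Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3SAT formulas with $n$ variables and $O(n)$ clauses. It states that $2^{\Omega(n)}$ time is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. The standard reductions from Max-3SAT to bounded-degree Max-Cut have linear size. Under Gap-ETH, the constants can therefore be chosen so that the estimate above cannot be computed in $O(2^{c_0n})$ time, for some $c_0>0$.

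### 3.1 A special case of the MSP

Let $G$ have vertices $1,\dots,n$ and maximum degree at most $\Delta$. Set $K=10$ and $p=0$. The horizon consists of $n$ consecutive blocks. Block $i$ is $(b_i,b_i+6\ell_i]$, where $\ell_i$ is a positive integer, and carrying one unit into a period of block $i$ costs $\eta_i$. Put $w_i=1/(\eta_i\ell_i^2)$.

*Base markets.* In block $i$, call period $b_i+1+k\ell_i$ *mark* $k$, for $k=0,1,3,5$. Each mark has a market with revenue 11 and demand in that period only. The four demands are
$$\frac{11}{\eta_i},\qquad\frac{8}{\eta_i\ell_i},\qquad\frac{3}{\eta_i\ell_i},\qquad\frac{4}{\eta_i\ell_i}.$$
Table 1 gives the cost of serving these four markets when all setups are at marks.

| Setups besides mark 0 | none | 1 | 3 | 5 | 1, 3 | 1, 5 | 3, 5 | 1, 3, 5 |
|---|---|---|---|---|---|---|---|---|
| Total cost | 47 | 42 | **36** | 37 | 38 | **36** | 38 | 40 |

Table 1: Cost of the base markets of one block.

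There are two best choices. *Pattern I* has subplans of lengths $3\ell_i,3\ell_i$, and *pattern II* has subplans of lengths $\ell_i,4\ell_i,\ell_i$. A plan is *regular* if it uses one of these patterns in each block.

The ages of the first $x$ periods of a subplan sum to $(x^2-x)/2$. Hence the ages of the first $k\ell_i$ periods of block $i$ sum to $(s_k\ell_i^2-k\ell_i)/2$, where
$$(s_3,s_5,s_6)=(9,13,18)\ \text{ for pattern I},\qquad (s_3,s_5,s_6)=(5,17,18)\ \text{ for pattern II}.\tag{1}$$

*Edge markets.* Fix $\beta>0$. For each ordered pair $(i,j)$ of adjacent vertices, create a market with demand vector
$$\beta w_i\mathbf 1_{(o_i,\,b_i+3\ell_i]}+\beta w_j\mathbf 1_{(o_j,\,b_j+5\ell_j]}.$$
In the *long version* of the construction, $o_i=0$ for all $i$. These vectors are then nonincreasing, so every market is single-peaked. In the *short version*, $o_i=b_i$ for all $i$.

By (1), the holding cost of this market under a regular plan is
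$$c_{ij}+2\beta\,[\,i\text{ has pattern I}\,]+2\beta\,[\,j\text{ has pattern II}\,],\tag{2}$$
where $c_{ij}$ does not depend on the plan and the brackets are indicators. We give the market revenue $c_{ij}+2\beta$.

**Lemma 1** *Suppose that, for every $i$, the edge markets have total demand at most $w_i/50$ in each period of block $i$. Then every optimal plan for a selection containing all base markets is regular. Moreover,*
$$\Pi^*=8n+2\beta\,\mathrm{mc}(G)\qquad\text{and}\qquad\Gamma^*\le37n .$$

**Proof** Consider an optimal plan for such a selection. It has a setup at mark 0 of each block, because holding the demand of that mark costs at least 11. We can therefore treat the blocks separately.

In block $i$, the edge markets incur holding cost at most $(6\ell_i)^2\eta_iw_i/50<1$, wherever the other setups are. Thus every subplan contains a mark, since otherwise removing its setup would be an improvement. Suppose that a setup precedes the first mark of its subplan by $x>0$ periods. Postponing it to that mark saves at least $3x/\ell_i$ on the base markets. It costs the edge markets at most $x\cdot6\ell_i\eta_iw_i/50<3x/\ell_i$, a contradiction. So all setups are at marks. Since the other entries of Table 1 are at least 37, the plan is regular.

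Adding a base market to any selection costs at most 10, so an optimal selection contains all base markets. Under a regular plan they contribute $44n-36n$ to the profit. By (2), market $(i,j)$ earns $2\beta$ if $i$ has pattern II and $j$ has pattern I, and at most zero otherwise. This gives the formula for $\Pi^*$. Finally, $\Gamma^*\le C(\mathcal M)\le37n$. $\square$

### 3.2 Reduction from Max-Cut

**Theorem 1** *For single-peaked demands and time-invariant costs, deciding whether $\Pi^*>0$ is strongly $\mathcal{NP}$-complete. Hence, unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm guarantees a positive fraction of the optimal profit.*

**Proof** Membership in $\mathcal{NP}$ is clear. Let $G$ and an integer $1\le k\le\Delta n$ be given. Take the long version with $\ell_i=\eta_i=1$ and $\beta=1/(200\Delta n^3)$. The edge markets have total demand at most $2\Delta n\beta\le1/50$ per period, as Lemma 1 requires.

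We make two changes. First, give the four base markets of each block revenues $v+\xi$, where $v=10,8,8,10$, respectively, and
$$\xi=\frac{10-(2k-1)\beta}{4n}\ \ge\ \frac2n .$$
Second, insert a period 0 without demand before the first block. Suppose for the moment that a setup in period 0 is compulsory.

By the proof of Lemma 1, the best selection containing all base markets has profit
$$4n\xi+2\beta\,\mathrm{mc}(G)-10=\bigl(2(\mathrm{mc}(G)-k)+1\bigr)\beta .\tag{3}$$
This is at least $\beta$ if $\mathrm{mc}(G)\ge k$, and at most $-\beta$ otherwise.

To bound the other selections, let a base market with demand $d$ in period $t$ offer $(v-d(t-s))^+$ towards a setup in period $s\le t$. No market makes a positive offer outside its block, and the six periods of a block receive total offers $10,10,5,10,6,10$. In any plan, the value $v$ of a selected base market is at most its holding cost plus its offer to the setup that supplies it. Since no period is offered more than $K$, and period 0 is offered nothing, a selection costs at least 10 plus the values $v$ of its base markets.

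There are at most $\Delta n$ edge markets, each with revenue at most $14n\beta$, so their total revenue is less than $\xi$. A selection that omits a base market therefore has profit at most $(4n-1)\xi+\xi-10\le-\beta$.

Now drop the compulsory setup, and add $\beta/(2MT^2)$ to the demand of every market in every period, where $T$ counts period 0 as well. All markets remain single-peaked. Every nonempty selection now needs the setup in period 0, and its profit falls by an amount between 0 and $\beta/2$. By (3), $\Pi^*>0$ if and only if $\mathrm{mc}(G)\ge k$. Multiplying $K$, the demands and the revenues by a common denominator gives polynomially bounded integers. $\square$

### 3.3 Approximation results

We return to the construction of Section 3.1. By Lemma 1, a $(1+\varepsilon)$-approximate solution of the cost version determines $\Pi^*$ within $37\varepsilon n$. It therefore determines $\mathrm{mc}(G)$ within
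$$19\,\varepsilon n/\beta .\tag{4}$$

**Theorem 2** *Assume Gap-ETH. There is a constant $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, the cost version with single-peaked demands and time-invariant costs has no $(1+\varepsilon)$-approximation algorithm with running time $O(N^{c/\varepsilon})$, where $N$ is the input length.*

**Proof** Let $g=\lfloor\theta/(4000\Delta\varepsilon)\rfloor\ge1$. Take the long version with
$$\eta_i=1,\qquad \ell_i=2^{\lfloor(i-1)/g\rfloor},\qquad\beta=\frac1{200\Delta g}.$$
Each vertex occurs in at most $2\Delta$ edge markets. Their total demand in a period of block $i$ is thus at most
$$2\Delta\beta\sum_{j\ge i}w_j\le2\Delta\beta\cdot\tfrac43gw_i<w_i/50 .$$
So Lemma 1 applies, and the error (4) is less than $\theta n$.

Since $T\le6n2^{n/g}$, the instance has length, and can be constructed in time, $2^{n/g}n^{O(1)}$. We also have $g\ge\theta/(8000\Delta\varepsilon)$. The algorithm would therefore estimate $\mathrm{mc}(G)$ within $\theta n$ in time
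$$\bigl(2^{n/g}+2^{8000\Delta cn/\theta}\bigr)\,\mathrm{poly}(n).$$
For small $c$ and $\varepsilon$ this is $O(2^{c_0n})$, a contradiction. $\square$

**Theorem 3** *There is an $\varepsilon_0>0$ such that approximating the cost version within $1+\varepsilon_0$ is $\mathcal{NP}$-hard in each of the following cases:*

*(i) costs are time-invariant, and each market has a constant demand on a union of at most two intervals and no other demand;*

*(ii) demands are single-peaked, $K_t$ and $p_t$ are time-invariant, and the holding costs are arbitrary numbers encoded in binary.*

**Proof** Let $\ell_i=1$, $\beta=1/(200\Delta)$ and $\varepsilon_0=\theta/(4000\Delta)$. For (i), take the short version with $\eta_i=1$. For (ii), take the long version with $\eta_i=2^i$. The total demand of the edge markets in a period of block $i$ is at most $2\Delta\beta w_i$ in case (i) and at most $4\Delta\beta w_i$ in case (ii). In both cases Lemma 1 applies, and the error (4) is less than $\theta n$. $\square$

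## 4 A polynomial-time approximation scheme

Theorem 1 shows that the error of an efficient algorithm cannot be measured against the profit. Measured against the production cost, it can be made arbitrarily small.

**Theorem 4** *Let demands be single-peaked and costs time-invariant, and let $0<\varepsilon\le\frac12$. A deterministic algorithm using $M\,T^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ arithmetic operations finds a selection $S$ such that*
$$\Pi(S)\ \ge\ R(S^*)-(1+\varepsilon)\,C(S^*)\qquad\text{for every }S^*\subseteq\mathcal M.\tag{5}$$

Subtracting both sides of (5) from $R(\mathcal M)$ gives $\Gamma(S)\le(1+\varepsilon)\Gamma^*$. Moreover, if an optimal selection earns a profit of at least $\gamma>0$ times its cost, then $\Pi(S)\ge(1-\varepsilon/\gamma)\Pi^*$. So profit maximization also has an approximation scheme on instances with any fixed positive margin.

We first give the recursion. We then construct a polynomial-size set of states for it, by smoothing the plan, rounding time, and rounding cumulative ages.

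### 4.1 The recursion

We begin with some normalizations. Markets without demand are selected and removed. We subtract $p\sum_td^m_t$ from $R_m$ and set $p=0$, which only strengthens (5). Revenues may now be negative. We multiply the demands by $h$ and set $h=1$.

Next, we try each period as the first setup period, deleting the earlier periods and the markets that have demand in them. At the end we return the best selection found, or the empty one if that is better. We may thus assume that every plan contains period 1. By appending periods without demand, we may also assume that $T\ge2$ is a power of two.

For a plan $Y$ with ages $a_t$, let
$$P_\lambda(Y)=\sum_m\Bigl(R_m-\lambda\sum_td^m_ta_t\Bigr)^+-\lambda K|Y| .$$
It suffices to find a plan $\bar Y$ with $P_1(\bar Y)\ge P_{1+\varepsilon}(Y)$ for every plan $Y$, and to select the markets whose terms in $P_1(\bar Y)$ are positive.

A *profile* is a nondecreasing function $F:\{0,\dots,T\}\to\mathbb Z_{\ge0}$. It serves as an estimate of the cumulative ages of a plan. Its *charge* to market $m$ is
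$$c_m(F)=\sum_td^m_t\bigl(F(t)-F(t-1)\bigr).$$
The nonempty upper level sets of a single-peaked vector are intervals containing the peak. We can therefore write $d^m=\sum_k\lambda_k\mathbf 1_{(s_k,t_k]}$ with $\lambda_k>0$, and obtain
$$c_m(F)=\sum_k\lambda_k\bigl(F(t_k)-F(s_k)\bigr),\qquad s_k<q_m\le t_k .\tag{6}$$
This is the only way in which single-peakedness is used.

Fix a family $\mathcal F$ of profiles. A *state* is a triple $(q,\alpha,F)$ consisting of a period $q$, an age $\alpha<q$ and a profile $F\in\mathcal F$. Its reward is
$$\sum_{m:\,q_m=q}\bigl(R_m-c_m(F)\bigr)^+-K\,[\alpha=0].$$
The initial states have $q=1$, $\alpha=0$ and $F(0)=F(1)=0$. We may move from $(q,\alpha,F)$ to $(q+1,\alpha',F')$ if
$$\alpha'\in\{0,\alpha+1\},\qquad F'(q+1)=F(q)+\alpha',\qquad F'(t)\le F(t)\ \text{ for all }t.\tag{7}$$
A *path* runs from an initial state to a state with $q=T$. A path of maximum total reward can be found in $M(T|\mathcal F|)^{O(1)}$ operations.

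**Lemma 2** *Let $(q,\alpha_q,F_q)$, $q=1,\dots,T$, be a path, and let $\bar Y=\{q:\alpha_q=0\}$. Then $P_1(\bar Y)$ is at least the reward of the path.*

**Proof** The ages under $\bar Y$ are the $\alpha_q$. Let $\bar A(t)=\sum_{i\le t}\alpha_i$. By (7), $F_t(t)=\bar A(t)$ and $F_q(t)$ is nonincreasing in $q$. Together with $F_1(0)=0$, this gives
$$F_q(t)\le\bar A(t)\ \text{ for }t\le q,\qquad F_q(t)\ge\bar A(t)\ \text{ for }t\ge q .$$
By (6), $c_m(F_{q_m})\ge c_m(\bar A)=\sum_td^m_t\alpha_t$. So no market is charged less than its true holding cost. $\square$

It remains to find a small family $\mathcal F$ that contains, for every plan $Y$, the profiles of a path with reward at least $P_{1+\varepsilon}(Y)$. Fix a plan $Y$ with ages $a_t$. We use the parameters
$$L=\lceil68/\varepsilon\rceil,\qquad H=2^{\lceil\log(72L^2/\varepsilon)\rceil},\qquad Q=1+\lceil6/\varepsilon\rceil .$$

### 4.2 Smoothing a production plan

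Rounding time lengthens intervals slightly. This is expensive when an interval of small ages lies next to periods of large age. If the interval contains many setups, we can afford a few more to lower the ages nearby. The next lemma does this for all intervals simultaneously, using the covering argument from the Hardy–Littlewood maximal inequality.

**Lemma 3** *There is a plan $Y'\supseteq Y$ with $|Y'|\le(1+\varepsilon)|Y|$ whose ages $a'_t$ have the following property. If $I$ is an interval of $n$ periods with $a(I)<n^2/(5L^2)$, then*
$$a'_t\le5L^2a(I)/n$$
*for every period $t$ within distance $n/(2L)$ of $I$.*

**Proof** Every finite family of intervals has a subfamily with the same union that covers no period more than twice. We use this fact to count two kinds of new setups.

- For $r=1,2,4,\dots$, let $U_r$ be the union of the subplans of $Y$ that have at most $r$ periods. Each subplan contributes at most 2 to $\sum_r|U_r|/r$, so this sum is at most $2|Y|$. Let $V_r$ be the union of all intervals $J\subseteq(0,T]$ with $|J\cap U_r|\ge|J|/16$. Then $|V_r|\le32|U_r|$. In each maximal interval of $V_r$, add a setup in every $(Lr)$-th period. Over all $r$, this adds at most $64|Y|/L$ setups.

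- Let $V_0$ be the union of all intervals $J\subseteq(0,T]$ with $|J\setminus Y|\le|J|/L$. Put a setup in every period of $V_0$. Each such $J$ satisfies $|J\setminus Y|\le|J\cap Y|/(L-1)$, so this adds at most $2|Y|/(L-1)\le4|Y|/L$ setups.

The resulting plan $Y'$ has at most $(1+68/L)|Y|\le(1+\varepsilon)|Y|$ setups. Now let $I$ and $t$ be as in the statement, and put $\mu=a(I)/n$.

*Case 1: $\mu\le1/(2L)$.* Periods outside $Y$ have age at least 1, so $|I\setminus Y|\le n/(2L)$. The smallest interval containing $I$ and $t$ then has at most $n/L$ periods outside $Y$. Hence $t\in V_0$ and $a'_t=0$.

*Case 2: $\mu>1/(2L)$.* Let $r$ be the smallest power of two with $r\ge4\mu+1$. Then $r\le8\mu+2\le5L\mu$, and so
$$Lr\le5L^2\mu<n .$$
The subplans of $Y$ cut $I$ into parts. A part with more than $r$ periods has average age at least $r/2>2\mu$, so such parts contain at most $n/2$ periods in total. The other parts lie in $U_r$, except possibly the first and the last, which account for at most $2r\le n/4$ periods. Hence $|I\cap U_r|\ge n/4$.

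If $t\le Lr$, then clearly $a'_t<Lr$. Otherwise, the smallest interval containing $I$ and $(t-Lr,t]$ has at most $4n$ periods, and so it lies in $V_r$. Any $Lr$ consecutive periods of $V_r$ contain a setup of $Y'$, so again $a'_t<Lr$. In both situations $a'_t\le5L^2\mu$. $\square$

Since $Y'\supseteq Y$, we also have $a'_t\le a_t$ for all $t$.

### 4.3 Rounding time

We now assign to each point $q$ a grid that is fine near $q$ and becomes coarser with distance. The grid must also be fine where a very long subplan ends, because the ages drop abruptly there. The main issue is to show that these extra refinements are few.

A *cell* is an interval $E=(x,y]=(j2^k,(j+1)2^k]\subseteq(0,T]$. If $y\le q$, let $B=(y,q]$, and if $x\ge q$, let $B=(q,x]$. Thus $B$ consists of the periods between $E$ and $q$. We call $E$ *calm for $q$* if
$$|E|\le|B|\qquad\text{and}\qquad|E|\max_{t\in E}a_t\le4\bigl(|B|^2+a(B)\bigr).\tag{8}$$
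A cell with $x<q<y$ is not calm. Note that a calm cell stays calm when $q$ moves away from it.

**Lemma 4** *For every $q$, at most $9\log T$ cells with two or more periods are not calm.*

**Proof** For each of the $\log T$ sizes, at most three cells have $x<q<y$ or $|B|<|E|$. Consider any other cell $E=(x,y]$ that is not calm. Put $D=|B|\ge|E|$, and let $i$ be a period of maximum age in $E$. Then
$$|E|\,a_i>4D^2+4a(B),\qquad\text{and in particular}\qquad a_i>4D.\tag{9}$$

Suppose that $x\ge q$. Every period of $B$ precedes $i$ by less than $2D$, and so has age greater than $a_i/2$. Then $4a(B)>2Da_i$, which contradicts (9). Hence $y\le q$.

Let $e$ be the last period of the subplan of $Y$ containing $i$. The periods of $B$ up to $e$ have age greater than $a_i$, so by (9) there are fewer than $|E|/4$ of them. Thus $x<e<y+|E|/4$. With $\ell=q-e$, we get $3D/4<\ell<2D$. Using (9) and $a_e\ge a_i$, we obtain
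$$a_e>2\ell\qquad\text{and}\qquad\ell^2/a_e<|E|<4\ell/3 .\tag{10}$$

Call a period $e<q$ an *anchor* if it ends a subplan and $a_e>2(q-e)$. We have assigned an anchor to each remaining cell. For a given anchor, (10) allows at most
$$1+\log\frac{4a_e}{3\ell}\le3\log\frac{a_e}{\ell}$$
cell sizes. For each size, $E$ is either the cell containing $e$ or the preceding cell. So at most $6\log(a_e/\ell)$ cells are assigned to $e$.

Let $e_1>\dots>e_k$ be the anchors, and let $\ell_j=q-e_j$. The subplan ending in $e_j$ has $a_{e_j}+1$ periods, so $\ell_{j+1}>a_{e_j}$. Therefore
$$\prod_{j=1}^k\frac{a_{e_j}}{\ell_j}\le\frac{a_{e_k}}{\ell_1}\le T ,$$
and at most $6\log T$ cells are assigned to anchors in total. $\square$

Starting from $(0,T]$, repeatedly halve every cell that is not calm for $q$ and has at least two periods. By Lemma 4 this takes at most $9\log T$ halvings. The resulting *leaves* are the maximal cells that are calm or consist of one period. Cut each leaf $E$ into $\min\{H,|E|\}$ equal cells, called *pieces*, and let $X_q$ be the set of endpoints of the pieces. This set contains $0$, $q$ and $T$.

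Let $\pi_q(t)$ be the point obtained by rounding $t$ *away from $q$* in $X_q$. That is, we round down if $t\le q$ and up if $t\ge q$.

**Lemma 5** *(i) For all $t$ and all $q<T$, we have $\pi_{q+1}(t)\le\pi_q(t)$.*

*(ii) Let $I$ be the set of periods between $q$ and $t$, and $I^+$ the set of periods between $q$ and $\pi_q(t)$. Then $a'(I^+)\le(1+\varepsilon/3)\,a(I)$.*

**Proof** (i) A leaf for $q$ that lies in $(0,q]$ is a single period or is calm for $q+1$. It is therefore contained in a leaf for $q+1$, whose pieces are at least as large. As pieces are cells, it follows that $X_{q+1}\cap[0,q]\subseteq X_q$. In the same way, $X_q\cap[q+1,T]\subseteq X_{q+1}$. The first inclusion proves the claim for $t\le q$, and the second for $t\ge q+1$.

(ii) Let $Z=I^+\setminus I$. Since $a'(I)\le a(I)$ and $24L^2/H\le\varepsilon/3$, it suffices to show that
$$a'(Z)\le24L^2a(I)/H .\tag{11}$$
If $Z\ne\emptyset$, then $t$ is an interior point of a piece of a calm leaf $E$, and $Z$ lies in that piece. The interval $B$ between $E$ and $q$ is contained in $I$. With $n=|I|$, we thus have $|Z|\le|E|/H\le n/H$.

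If $a(I)\ge n^2/(5L^2)$, then (8) gives
$$a'(Z)\le a(Z)\le4\bigl(n^2+a(I)\bigr)/H\le24L^2a(I)/H .$$
Otherwise Lemma 3 applies to every period of $Z$, because $H\ge2L$. It gives $a'(Z)\le(n/H)\cdot5L^2a(I)/n$, and (11) follows. $\square$

### 4.4 Rounding cumulative ages

Let $A'(t)=\sum_{i\le t}a'_i$. These values are integers between 0 and $U=T^2$. For $v\in\{0,\dots,U\}$, define
$$W_v=\bigl\{x\in\{0,\dots,U\}:\ 2^k\mid x\ \text{ and }\ |x-v|\le Q2^k\ \text{ for some integer }0\le k\le\log U\bigr\}.$$
This set contains $0$, $v$ and $U$, and it has at most $(2Q+1)(\log U+1)$ elements. Let $\rho_v(u)$ be the result of rounding $u$ away from $v$ in $W_v$.

**Lemma 6** *The value $\rho_v(u)$ is nondecreasing in $u$ and nonincreasing in $v$. Moreover,*
$$|\rho_v(u)-v|\le(1+\varepsilon/3)\,|u-v| .$$

**Proof** Monotonicity in $u$ is clear. For $v\le v'$, the definition gives $W_{v'}\cap[0,v]\subseteq W_v$ and $W_v\cap[v',U]\subseteq W_{v'}$. Hence $\rho_{v'}(u)\le\rho_v(u)$ if $u\le v$ or $u\ge v'$. If $v\le u\le v'$, then $\rho_{v'}(u)\le u\le\rho_v(u)$.

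Let $k\ge0$ be minimal with $|u-v|\le(Q-1)2^k$. Rounding $u$ away from $v$ to a multiple of $2^k$ gives an element of $W_v$. If $k=0$, there is no error. Otherwise the error is less than $2^k<2|u-v|/(Q-1)\le\varepsilon|u-v|/3$. $\square$

**Proof of Theorem 4** For $q=1,\dots,T$, define the profile
$$F_q(t)=\rho_{A'(q)}\bigl(A'(\pi_q(t))\bigr).$$
Then $F_q(q)=A'(q)$ and $F_1(0)=F_1(1)=0$. Lemma 5(i) and Lemma 6 give $F_{q+1}\le F_q$. So the states $(q,a'_q,F_q)$ satisfy (7).

By Lemma 5(ii) and Lemma 6, applied on both sides of $q$, for $s<q\le t$ we have
$$F_q(t)-F_q(s)\le(1+\varepsilon/3)^2\,a\bigl((s,t]\bigr)\le(1+\varepsilon)\,a\bigl((s,t]\bigr).$$
By (6), $c_m(F_{q_m})\le(1+\varepsilon)\sum_td^m_ta_t$ for every market $m$. Since $|Y'|\le(1+\varepsilon)|Y|$, these states have total reward at least $P_{1+\varepsilon}(Y)$.

We now list, without knowing $Y$, a family $\mathcal F$ that contains every $F_q$. It consists of the profiles obtained from all possible choices in the following three steps.

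1. Choose a partition of $(0,T]$ that arises from at most $9\log T$ halvings. Cut its leaves into pieces as in Section 4.3, and let $X$ be the set of endpoints.
2. Choose a point $q\in X$ and a value $v\in\{0,\dots,U\}$.
3. Choose a nondecreasing map $X\to W_v$, and extend it to all points by rounding the argument away from $q$ in $X$.

The binary tree in step 1 is described by at most $18\log T+1$ bits, so steps 1 and 2 allow $T^{O(1)}$ choices. In step 3 we have $|X|\le x=11H\log T$ and $|W_v|\le y=9Q\log T$. The number of nondecreasing maps is therefore at most
$$\binom{x+y}{y}\le\Bigl(\frac{3(x+y)}y\Bigr)^{y}=T^{O(Q\log H)} .$$
As $Q=O(\varepsilon^{-1})$ and $H=O(\varepsilon^{-3})$, the family $\mathcal F$ has size $T^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ and can be listed within the same bound.

With this family, the best path has reward at least $P_{1+\varepsilon}(Y)$ for every plan $Y$. By Lemma 2, it yields the required plan $\bar Y$. $\square$

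## 5 Extensions

The proof allows moderate variation in the costs and a common seasonal factor. It also allows the supplier to choose a price for each market. We model this by giving each market a finite list of *offers*, each with its own revenue and demand vector, of which at most one may be selected.

**Theorem 5** *Guarantee (5) can also be attained in the following cases.*

*(i) The unit production cost is time-invariant, and $d^m_t=\sigma_tu^m_t$ with given seasonal factors $\sigma_t$ and single-peaked vectors $u^m$. Each of the sequences $K_t$, $h_t$, $\sigma_t$ is positive and varies by at most a fixed factor $\kappa$. The running time is that of Theorem 4, with a constant depending on $\kappa$.*

*(ii) Costs are time-invariant, and the offers of each market are single-peaked with a common peak period. The running time is that of Theorem 4, with $M$ the total number of offers.*

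*(iii) Demands are single-peaked, setup costs are arbitrary, and all $p_t$ and $h_t$ are integers bounded by a fixed polynomial in $T$. The running time is $M\,T^{O(\varepsilon^{-1}\log T)}$.*

**Proof** (i) If $T\le1/\varepsilon$, enumerate all plans. Otherwise rescale the $u^m$ so that $\min h_t=\min\sigma_t=1$. One unit of $u^m_t$ supplied at age $\alpha$ has a holding cost $c(t,\alpha)\in[\alpha,\kappa^2\alpha]$, which is nondecreasing in $\alpha$. The integer $\hat c(t,\alpha)=\lceil c(t,\alpha)/\varepsilon\rceil$ satisfies
$$c\le\varepsilon\hat c\le(1+\varepsilon)c\qquad\text{and}\qquad\alpha\le\varepsilon\hat c\le2\kappa^2\alpha .$$
Let the profiles accumulate $\hat c$ instead of the ages, and use $\varepsilon u^m$ instead of $d^m$ in the charges. Take for $U$ the smallest power of two that is at least $2\kappa^2T^2/\varepsilon$, so that $\log U=O(\log T)$.

The plan $Y'$ and the grids $X_q$ are still built from the ages. With $L=\lceil68\kappa/\varepsilon\rceil$, the added setups cost at most $\varepsilon$ times the setup cost of $Y$. Inequality (11) holds for $\hat c$ with an extra factor $2\kappa^2$, which we absorb into $H$. The rest of the proof is unchanged and gives (5) with factor $(1+\varepsilon)^2$. Finally, replace $\varepsilon$ by $\varepsilon/3$.

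(ii) In $P_\lambda$ and in the rewards, replace the term of each market by the maximum of zero and the terms of its offers. The upper and lower bounds on the charges hold for every offer separately.

(iii) Let the profiles accumulate the true unit costs $p_{t-\alpha}+\sum_{j=t-\alpha}^{t-1}h_j$, starting from $F(0)=0$ and $F(1)=p_1$. Then $U=T^{O(1)}$ suffices. Take $Y'=Y$ and $X_q=\{0,\dots,T\}$, so that only Lemmas 2 and 6 are needed. There are at most $(T+2)^{|W_v|}=T^{O(\varepsilon^{-1}\log T)}$ nondecreasing maps into $W_v$. $\square$

Part (iii) explains why the proof of Theorem 3(ii) uses holding costs of exponential size.

## 6 Summary and concluding remarks

With time-invariant costs, restricting each market to one demand peak leaves the MSP strongly $\mathcal{NP}$-hard but makes an approximation scheme possible. The scheme loses an arbitrarily small fraction of the production cost, whatever the volumes, durations and overlaps of the markets. Unless $\mathcal P=\mathcal{NP}$, it cannot be extended to two peaks or to arbitrary holding costs.

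The constants in the exponent are large, and we do not propose the scheme as a practical method. Two questions remain open. The first is whether the factor $\log\varepsilon^{-1}$ between Theorems 2 and 4 can be removed. The second is whether the quasi-polynomial running time in Theorem 5(iii) can be made polynomial.
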